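# The distribution of ridge(less) estimators without proportionality or independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Xu showed that ridge and ridgeless estimators are approximately distributed like a ridge estimator in a Gaussian sequence model. They assumed that the dimension is proportional to the sample size $m$ and that the whitened features have independent coordinates. We remove both restrictions, and we do not assume a linear model.

We work away from the interpolation threshold and assume moment equivalence and concentration of quadratic forms, with an additional lower tail bound for very small penalties. We then couple the two estimators so that their distance in prediction norm is negligible compared with their own fluctuations. This requires either that the ratio of two diverging degrees of freedom is at most $(\log m)^{1-\vartheta}$, or that the features are sub-exponential and both degrees of freedom are at least $m^\vartheta$. The logarithmic threshold is sharp, and in the proportional regime concentration of quadratic forms is also necessary.

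For independent sub-gaussian designs, under polynomial bounds on the scale parameters, the approximation is uniform in the penalty and holds down to risks of order $m^{-1+\vartheta}$. This proves, in the prediction norm, a conjecture that Han and Xu made for risks above $m^{-1/2}$. The coupling also applies to polynomial kernel regression on high dimensional spheres.

## 1. Introduction

### 1.1. Overview

Let $(X_i,Y_i)$, $1\le i\le m$, be independent copies of $(X,Y)\in\mathbb R^n\times\mathbb R$, where $\Sigma=\mathbb EXX^\top$ is invertible. Write
$$Y=\langle X,\mu_0\rangle+\xi,\qquad \mathbb E[X\xi]=0. \tag{1.1}$$
This defines $\mu_0$ and $\xi$; the variable $\xi$ may depend on $X$. With $\mathbf X\in\mathbb R^{m\times n}$ and $\mathbf Y\in\mathbb R^m$ collecting the data, the ridge estimator is
$$\hat\mu_\lambda=\arg\min_\mu\big\{|\mathbf Y-\mathbf X\mu|^2+\lambda|\mu|^2\big\},\qquad\lambda>0 .$$
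For $n>m$ we also consider the ridgeless estimator $\hat\mu_0=\mathbf X^+\mathbf Y$.

Han and Xu [HX23] found that the distribution of $\hat\mu_\lambda$ is close to that of a ridge estimator in a Gaussian sequence model, whose penalty remains positive at $\lambda=0$. This gives a distributional meaning to implicit regularization. For non-Gaussian designs their theorem requires $m\asymp n$, a well-conditioned $\Sigma$, independent coordinates of $\Sigma^{-1/2}X$, independent noise, and a generic $\mu_0$.

These hypotheses exclude two main motivations for studying interpolation. Benign overfitting needs $n\gg m$ and an uneven spectrum. Kernel features have strongly dependent coordinates. Han and Xu conjectured [HX23, Section 1.5.1] that proportionality can be dropped as long as the risk stays above order $m^{-1/2}$. Our aim is to determine when the sequence model describes $\hat\mu_\lambda$.

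### 1.2. Distribution of ridge(less) estimators

For $\tau>0$ put
$$R=\Sigma(\Sigma+\tau I)^{-1},\qquad \mathsf{df}_1=\operatorname{tr}R,\qquad\mathsf{df}_2=\operatorname{tr}R^2 .$$
The effective regularization $\tau$ and effective noise $\gamma$ are defined by
$$m-\frac\lambda\tau=\mathsf{df}_1,\qquad \gamma^2=\frac{\sigma_*^2}{1-\mathsf{df}_2/m},\qquad\text{where }\ \sigma_*^2=\mathbb E(Y-\langle X,R\mu_0\rangle)^2. \tag{1.2}$$
The first equation has a unique solution by monotonicity. Up to normalization, (1.2) is the fixed point equation of [HX23]. Ridge regression with penalty $\tau$ on the observation $\Sigma^{1/2}\mu_0+\gamma g/\sqrt m$, with $g\sim\mathcal N(0,I_n)$, gives
$$\hat\mu^{\mathsf{seq}}_\lambda=R\mu_0+\frac{\gamma}{\sqrt m}(\Sigma+\tau I)^{-1}\Sigma^{1/2}g .$$
In the prediction norm $\|\mu\|_\Sigma=|\Sigma^{1/2}\mu|$, its variance and risk are
$$V_\lambda=\gamma^2\mathsf{df}_2/m,\qquad \mathcal R_\lambda=\|(I-R)\mu_0\|_\Sigma^2+V_\lambda .$$

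Theorem 2.1 provides a coupling with
$$\|\hat\mu_\lambda-\hat\mu_\lambda^{\mathsf{seq}}\|_\Sigma^2=o_{\mathbf P}(V_\lambda). \tag{1.3}$$
Its hypotheses are the moment and non-degeneracy conditions of Section 2.2, concentration of quadratic forms on the scale $\mathsf{df}_2\to\infty$, and one of the following:

- $\mathsf{df}_1/\mathsf{df}_2\le(\log m)^{1-\vartheta}$;
- $X$ is sub-exponential and $\mathsf{df}_2\ge m^\vartheta$.

The second alternative allows $\mathsf{df}_2\ll\mathsf{df}_1=m$, as in benign overfitting. The dimension $n$ plays no role.

For independent sub-gaussian coordinates, Theorem 2.2 gives a version that is uniform in $\lambda$ and holds for $\mathcal R_\lambda\ge m^{-1+\vartheta}$, under polynomial bounds on the scale parameters. We read the conjecture of [HX23] as asking for an error $o(\mathcal R_\lambda^{1/2})$, and this theorem proves it in the prediction norm. For well-conditioned $\Sigma$, that norm is equivalent to the Euclidean norm used there.

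### 1.3. Sharpness

For $m\asymp n$ and under our moment assumption, the approximation holds for all well-conditioned $\Sigma$ and bounded $\mu_0$ if and only if quadratic forms concentrate (Theorem 3.1).

Heavier overparametrization brings a second obstruction. At $n/m=(\log m)^{1+\vartheta}$, there are designs that match every fixed moment of independent signs and yet violate (1.3) (Theorem 3.2).

### 1.4. Further literature

**1.4.1. Relation to risk formulae and universality.** Dimension-free formulae for the risk are due to Cheng and Montanari [CM24] and, for kernels, to Misiakiewicz and Saeed [MS24]. They do not determine the law of the estimator.

The universality theory of [HS23] uses independent entries. That of [HL23, MoS22] uses approximate normality of one-dimensional projections of $X$, which we do not assume. Recent work on empirical risk minimization with non-Gaussian features includes [YLTL26, ZLTL26]. Other normal approximations for ridge estimators appear in [BeZ23, MSV+26].

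Concentration of quadratic forms was introduced as a condition for the Marchenko–Pastur law in [BZ08], and Yaskov [Yas16] proved a converse. Theorem 3.1 is an analogue for the distribution of the estimator.

**1.4.2. Relation to existing techniques.** Our proof uses the interpolation and cavity methods of spin glass theory [Tal11], together with leave-one-out identities as in [EK18]. A different interpolation between sample and population resolvents appears in [CM24]. Lemma 5.1 adapts the barrier method of [BSS12, SV13], with a resetting device inspired by [CT18].

Even for sums of independent vectors, the Wasserstein bounds of [Zha18, Bon20] give a vanishing relative error only for $m\gg n$, while [CFP19] assumes a spectral gap. We use Hermite expansions, as [Bon20] does. Our remainder depends on the inner product of two independent increments, which is small even when the increments are not.

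### 1.5. Organization

Section 2 states the main results and gives examples. Section 3 states the converses. Section 4 outlines the proof, and Sections 5–7 contain the details.

### 1.6. Notation

All objects may depend on $m$, and limits are as $m\to\infty$. The constants $K\ge2$, $K_p$ and $\vartheta\in(0,1)$ are fixed, and $c,C,C_p$ depend only on them. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm. A quantity is *negligible* if it is $O(m^{-p})$ for every $p$. A *test function* is a map $\mathsf g:\mathbb R^n\to\mathbb R$ that is $1$-Lipschitz for $\|\cdot\|_\Sigma$.

## 2. Distribution of ridge(less) estimators

### 2.1. Some definitions

Let $Z=\Sigma^{-1/2}X$. For a symmetric matrix $A$ set $\mathcal Q_A=Z^\top R^{1/2}AR^{1/2}Z$, and define
$$\mathfrak q=\sup_{\|A\|_{\rm op}\le1}\operatorname{Var}(\mathcal Q_A)^{1/2}.$$
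We call $X$ *sub-exponential* if $\|\langle Z,x\rangle\|_p\le Kp|x|$ for all $x$ and all $p\ge1$.

### 2.2. Working assumptions

**Assumption A.** For all $p\ge2$ and $x\in\mathbb R^n$, we have $\|\langle Z,x\rangle\|_p\le K_p|x|$ and $\|\xi\|_p\le K_p\|\xi\|_2$.

**Assumption B.** We have $\mathsf{df}_2\le(1-1/K)m$. If $\mathsf{df}_1>(1-1/K)m$, we require in addition that
$$\sup_{0\preceq A\preceq I}\mathbb P\big(\mathcal Q_A\le\mathbb E\mathcal Q_A-m/(4K)\big)\quad\text{is negligible.}\tag{2.1}$$

The first part of Assumption B keeps $\gamma/\sigma_*$ bounded, so it excludes the interpolation threshold. Condition (2.1) is needed only when $\lambda<m\tau/K$. It prevents one observation from lying almost in the span of the others.

### 2.3. Main results

**Theorem 2.1.** *Suppose Assumptions A and B hold. Let $D\in[\mathsf{df}_2,m]$ satisfy $D\to\infty$ and $\mathfrak q=o(D)$. Suppose that either*

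*(i) $\mathsf{df}_1\le D(\log m)^{1-\vartheta}$, or*

*(ii) $X$ is sub-exponential and $D\ge m^\vartheta$.*

*Put $r=\sigma_*\sqrt{D/m}$. Then the following hold.*

1. *There is a coupling with $\|\hat\mu_\lambda-\hat\mu_\lambda^{\mathsf{seq}}\|_\Sigma=o_{\mathbf P}(r)$. In particular, $\mathsf g(\hat\mu_\lambda)-\mathbb E\mathsf g(\hat\mu^{\mathsf{seq}}_\lambda)=o_{\mathbf P}(r)$ for every sequence of test functions.*
2. *Under (ii), the probability $\mathbb P\big(|\mathsf g(\hat\mu_\lambda)-\mathbb E\mathsf g(\hat\mu^{\mathsf{seq}}_\lambda)|>\delta r\big)$ is negligible for each fixed $\delta>0$, uniformly over test functions.*

The choice $D=\mathsf{df}_2$ gives (1.3). With $D=\mathsf{df}_1$, condition (i) is automatic.

**Example 1 (independent coordinates).** Suppose $Z$ has independent centered coordinates with uniformly bounded moments of each order. By [BS10, Lemma B.26],
$$\|Z^\top AZ-\operatorname{tr}A\|_p\le C_p\|A\|_F .\tag{2.2}$$
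Since $\|R^{1/2}AR^{1/2}\|_F\le\|A\|_{\rm op}\sqrt{\mathsf{df}_2}$, this gives $\mathfrak q\le C\sqrt{\mathsf{df}_2}$ and (2.1). The moment condition on $Z$ follows from Rosenthal's inequality.

**Example 2 (spectral gap).** Suppose $Z$ is centered and satisfies a Poincaré inequality with constant $K$. Then $\|f(Z)-\mathbb Ef(Z)\|_p\le Cp\,\|\nabla f(Z)\|_p$ for $p\ge2$; see [Mil09]. Hence $X$ is sub-exponential and (2.2) holds.

**Example 3 (polynomial kernels).** Let $X$ be the feature vector of a dot-product kernel of fixed polynomial degree $k$, evaluated at a uniform point of $\mathbb S^{N-1}$, with $N\to\infty$. The coordinates of $Z$ are spherical harmonics, so the moment condition on $Z$ follows from hypercontractivity [Bec92].

By rotation invariance, $\psi=R^{1/2}Z$ satisfies $|\psi|^2=\mathsf{df}_1$, and $(\nabla\psi)^\top\nabla\psi$ is a constant multiple $\beta$ of the identity on each tangent space. The Laplacian eigenvalues give $(N-1)\beta\le k(k+N-2)\mathsf{df}_1$. Thus $\mathcal Q_A$ is $2k\,\mathsf{df}_1$-Lipschitz when $\|A\|_{\rm op}\le1$.

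Concentration on the sphere now gives $\mathfrak q=O(\mathsf{df}_1/\sqrt N)$. It also gives (2.1), since $m\le2n=O(N^k)$ whenever that condition is required. So Theorem 2.1 applies with $D=\mathsf{df}_1\to\infty$, provided $\mathsf{df}_2\le(1-1/K)m$ and $\xi$ satisfies Assumption A. When $\mathsf{df}_1\asymp\mathsf{df}_2$, the fitted function is a Gaussian random field up to a relatively vanishing $L^2$ error, although many projections of $X$ are far from Gaussian.

**Theorem 2.2.** *Suppose Assumption A holds, $\mathbb EY^2\le K$ and $\operatorname{tr}\Sigma\le m^K$. Suppose that $Z$ has independent, centered, uniformly sub-gaussian coordinates, or is as in Example 2. Let $\Xi$ be the set of penalties $\lambda\le m^K$ for which*
$$\tau\ge m^{-K},\qquad\mathsf{df}_2\le(1-1/K)m,\qquad\mathcal R_\lambda\ge m^{-1+\vartheta},$$
*with $\lambda=0$ allowed when $n>m$. Then, for each fixed $\delta>0$ and uniformly over test functions,*
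$$\mathbb P\Big(\sup_{\lambda\in\Xi}\ \mathcal R_\lambda^{-1/2}\big|\mathsf g(\hat\mu_\lambda)-\mathbb E\mathsf g(\hat\mu_\lambda^{\mathsf{seq}})\big|>\delta\Big)\quad\text{is negligible.}$$

**Remark.** We do not give a rate for the coupling. We also do not treat the residual vector, or the Euclidean norm when $\Sigma$ is ill-conditioned.

## 3. Sharpness of the conditions

**Theorem 3.1.** *Let $m\asymp n$, and let $Z$ satisfy $\mathbb EZZ^\top=I$ and the moment condition in Assumption A. Consider all sequences of models with $X=\Sigma^{1/2}Z$, $I\preceq\Sigma\preceq2I$, $|\mu_0|\le1$, independent noise $\xi\sim\mathcal N(0,1)$, and $\lambda=m$. The following are equivalent.*

*(a) $\sup_{\|A\|_{\rm op}\le1}\operatorname{Var}(Z^\top AZ)=o(n^2)$.*

*(b) For every such sequence there is a coupling with $|\hat\mu_\lambda-\hat\mu_\lambda^{\mathsf{seq}}|=o_{\mathbf P}(1)$.*

*(c) For every such sequence, $|\mathbb E\hat\mu_\lambda-\mathbb E\hat\mu_\lambda^{\mathsf{seq}}|\to0$.*

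So in this regime, if the sequence model always predicts the mean correctly, it predicts the whole distribution.

**Theorem 3.2.** *Let $n=\lceil m(\log m)^{1+\vartheta}\rceil$, $\Sigma=I$ and $\lambda=0$, so that $\mathsf{df}_1/\mathsf{df}_2=n/m$. There is a law of $(X,Y)$ satisfying Assumptions A and B and $\mathfrak q\le C\sqrt{\mathsf{df}_2}$ such that, under every coupling,*
$$\|\hat\mu_0-\hat\mu_0^{\mathsf{seq}}\|_\Sigma^2\ge(1-o_{\mathbf P}(1))V_0 .$$

## 4. Proof outline

We join the two estimators by a path $S_\theta$, $0\le\theta\le1$, of minimizers of quadratic functions. As $\theta$ grows, the population loss and a Gaussian linear term are turned off, and the empirical loss is turned on.

**Step 1.** The empirical loss receives the weight $\theta/(1-\theta\,\mathsf{df}_1/m)$. With this choice, the leverage correction $\alpha_i$ of each observation stays near $1$, and the test error stays near $\gamma^2$. Both facts follow from Grönwall's inequality.

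**Step 2.** We smooth the test function with a Gaussian of covariance $\kappa R+tI$. This bounds all its derivatives in Frobenius norm, at a cost that involves only $\mathsf{df}_1$ and $\mathsf{df}_2$.

**Step 3.** We differentiate $\mathbb Eh(S_\theta)$ and expand around a leave-one-out solution. The leading terms cancel. The increment $\Delta$ caused by one observation can have length of order one, so we keep the entire Taylor series and use
$$\|\mathbb E\Delta^{\otimes k}\|_F^2=\mathbb E\langle\Delta,\tilde\Delta\rangle^k,$$
where $\tilde\Delta$ is an independent copy. Conditions (i) and (ii) serve only to control this series after truncation.

## 5. Proof preliminaries

Throughout Sections 5 and 6, the hypotheses of Theorem 2.1 are in force.

### 5.1. Reparametrization

If $\sigma_*=0$, then $Y=0$ and there is nothing to prove. Otherwise rescale so that $\sigma_*=1$; then $1\le\gamma^2\le K$. Put
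$$u=\frac{R^{1/2}Z}{\sqrt m},\quad e=Y-\langle X,R\mu_0\rangle,\quad b=m\,\mathbb E[eu],\quad G=\gamma R^{1/2}g,\quad\mathsf d=\frac{\mathsf{df}_1}m\le1,$$
with $g$ independent of the data. Under the change of variables $x=\sqrt m(\Sigma+\tau I)^{1/2}(\mu-R\mu_0)$,
$$Y-\langle X,\mu\rangle=e-\langle u,x\rangle,\qquad m\tau|\mu|^2=x^\top(I-R)x+2\langle b,x\rangle+\text{const}.\tag{5.1}$$
The estimator $\hat\mu_\lambda^{\mathsf{seq}}$ becomes $G$, and the norm $\sqrt m\|\cdot\|_\Sigma$ becomes $|R^{1/2}\cdot|$. The test error is
$$\mathcal L(x)=\mathbb E(e-\langle u,x\rangle)^2=1+\big(x^\top Rx-2\langle b,x\rangle\big)/m,$$
and $\mathbb E\mathcal L(G)=\gamma^2$.

Assumption A, Minkowski's inequality and the orthogonality in (1.1) give
$$\|\langle u,x\rangle\|_p\le\frac{C_p|x|}{\sqrt m},\qquad\|Au\|_p\le\frac{C_p\|AR^{1/2}\|_F}{\sqrt m},\qquad\|e-\langle u,x\rangle\|_p\le C_p\mathcal L(x)^{1/2}.\tag{5.2}$$
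Also $|\mathbb E[\beta u]|\le\|\beta\|_2/\sqrt m$ for every scalar random variable $\beta$. In particular, $|b-Rx|\le\sqrt{m\mathcal L(x)}$.

For symmetric $A$ we have
$$\|m\,u^\top Au-\operatorname{tr}AR\|_2\le\min\big\{\mathfrak q\|A\|_{\rm op},\ C\sqrt{\mathfrak q}\,\|A\|_F\big\}.\tag{5.3}$$
To prove the second bound, let $\|A\|_F=1$ and split the spectrum of $A$ at modulus $s$. The small eigenvalues contribute at most $s\mathfrak q$. The remaining part has trace norm at most $1/s$, so it contributes at most $C/s$ by (5.2). Now optimize over $s$.

### 5.2. A high probability event

**Lemma 5.1.** *For some $c_0>0$, the event $\Omega$ on which, for all $i,j$,*
$$I-R+\sum_{k\ne i,j}u_ku_k^\top\succeq c_0I,\qquad 1-\mathsf d+\operatorname{dist}^2\big(u_i,\operatorname{span}\{u_k:k\ne i\}\big)\ge c_0\tag{5.4}$$
*has a complement of negligible probability.*

*Proof.* The second condition is trivial if $\mathsf d\le1-1/K$. Otherwise, let $\Pi$ project onto the span in (5.4). Then $\operatorname{tr}R\Pi\le\sqrt{m\,\mathsf{df}_2}$, so the left side has conditional mean at least $1-\sqrt{\mathsf{df}_2/m}\ge1/(2K)$. Apply (2.1) with $A=I-\Pi$.

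For the first condition fix $i,j$ and put $a=1/(16K)$. We process the remaining observations one at a time, starting from $B=m(2R^{-1}-I)$. Since $1/(2-s)\le(1+s)/2$ on $[0,1]$, initially
$$\operatorname{tr}B^{-1}\le(\mathsf{df}_1+\mathsf{df}_2)/(2m)\le1-8a .$$
We choose constants $L_0$ large, then $\beta_1$ small, then $\beta_2$ small. Each observation $Z$ is processed in two stages.

- *Reset.* While the eigenvalues of $B$ in $(0,\beta_2m]$ contribute more than $\beta_1$ to $\operatorname{tr}B^{-1}$, add $\beta_2mI$ to $B$.
- *Update.* Replace $B$ by $B+a^{-1}ZZ^\top-\ell I$, where
$$\ell=(1+4a)\min\Big\{\frac{Z^\top B^{-2}Z}{\operatorname{tr}B^{-2}},L_0\Big\}\mathbf 1\{Z^\top B^{-1}Z\le1-6a\}.$$

For large $m$, the resets ensure $B\succeq\beta_1^{-1}I$. Hence $B-\ell I\succeq\varrho B\succ0$, where $\varrho=1-2L_0\beta_1$. By the Sherman–Morrison formula, the update changes $\operatorname{tr}B^{-1}$ by at most
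$$\frac\ell\varrho\operatorname{tr}B^{-2}-\frac{\varrho\,Z^\top B^{-2}Z}{a+Z^\top B^{-1}Z}.$$
This is nonpositive once $\varrho^2\ge(1+4a)(1-5a)$. Each reset lowers $\operatorname{tr}B^{-1}$ by at least $\beta_1/2$. So there are at most $2/\beta_1$ resets, and together they add at most $amI$ if $\beta_2\le a\beta_1/2$.

Next we bound the conditional mean of $\ell$. Write $B^{-1}=B_1+B_2$, where $B_1$ corresponds to the eigenvalues of $B$ in $(0,\beta_2m]$. Markov's inequality gives $\mathbb P(Z^\top B_1Z>a)\le\beta_1/a$. Since $B+(2L_0+1)mI\succeq2mR^{-1}$, we have
$$B_2\preceq C\big(B+(2L_0+1)mI\big)^{-1}\preceq CR/m .$$
As $\mathfrak q=o(m)$, Chebyshev's inequality gives $\mathbb P(Z^\top B_2Z>1-7a)=o(1)$. The ratio in the definition of $\ell$ has mean $1$ and bounded second moment. So the conditional mean of $\ell$ is at least $1+3a$ for suitable $L_0$ and $\beta_1$.

By Azuma's inequality, the shifts $\ell$ sum to at least $(1+2a)m$ with probability $1-e^{-cm}$. The final $B$ is positive definite. Conjugating it by $R^{1/2}/\sqrt m$ gives
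$$2(I-R)+a^{-1}\sum_{k\ne i,j}u_ku_k^\top\succeq aR,$$
which implies the first condition with $c_0=a^2$. A union bound finishes the proof. ∎

### 5.3. Smoothing

Let $h_0$ be $1$-Lipschitz for $|R^{1/2}\cdot|$, with $h_0(0)=0$. Fix $\kappa\in(0,1)$ and set
$$t=\kappa D/\mathsf{df}_1,\qquad\Lambda=\kappa R+tI,\qquad h(x)=\mathbb Eh_0(x+\Lambda^{1/2}g).$$

**Lemma 5.2.** *The function $h$ is entire, $|h-h_0|\le\sqrt{2\kappa D}$ and $|\nabla h|\le1$. Moreover, for every $x$,*
$$\sum_{k\ge1}\frac{\kappa\,t^{k-1}}{k!}\|\nabla^{k+1}h(x)\|_F^2\le1 .\tag{5.5}$$

*Proof.* The first claims follow from the Gaussian convolution and $\operatorname{tr}R\Lambda\le2\kappa D$.

For (5.5), work in an eigenbasis of $R$. The map $g\mapsto R^{-1/2}\nabla h_0(x+\Lambda^{1/2}g)$ has length at most $1$ almost everywhere. Parseval's identity for its Hermite expansion gives
$$\sum_{k\ge0}\frac1{k!}\sum_{j_0,\dots,j_k}\frac{\Lambda_{j_1}\cdots\Lambda_{j_k}}{R_{j_0}}\big(\partial_{j_0}\cdots\partial_{j_k}h(x)\big)^2\le1 .$$
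For $k\ge1$ the weight is at least $\kappa t^{k-1}R_{j_1}/R_{j_0}$. Symmetrize in $j_0,j_1$ and use $s+s^{-1}\ge2$. ∎

**Lemma 5.3.** *Let $\chi$ be an indicator. Let $\Delta$ and $\zeta=\chi\zeta$ be random vectors with $\chi\Delta$ and $\zeta$ bounded. With tildes denoting an independent copy, put*
$$\mathfrak x=\langle\Delta,\tilde\Delta\rangle,\qquad\Psi=\chi\tilde\chi\,(e^{2|\mathfrak x|/t}-1).$$
*Then, for every $x$,*
$$\kappa\,\big|\mathbb E\langle\zeta,\nabla h(x+\Delta)-\nabla h(x)-\nabla^2h(x)\Delta\rangle\big|^2\le\mathbb E\big[|\langle\zeta,\tilde\zeta\rangle|\,|\mathfrak x|\,\Psi\big],\tag{5.6}$$
$$\kappa\,\big|\mathbb E\chi\{\nabla h(x+\Delta)-\nabla h(x)\}\big|^2\le|\mathbb E\chi\Delta|^2+\mathbb E\big[|\mathfrak x|\Psi\big],\tag{5.7}$$
$$\kappa\,\big\|\mathbb E\chi\{\nabla^2h(x+\Delta)-\nabla^2h(x)\}\big\|_F^2\le\mathbb E\Psi.\tag{5.8}$$

*Proof.* The expectation on the left of (5.6) equals
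$$\sum_{k\ge2}\frac1{k!}\big\langle\nabla^{k+1}h(x),\mathbb E[\zeta\otimes\Delta^{\otimes k}]\big\rangle .$$
We have $\|\mathbb E[\zeta\otimes\Delta^{\otimes k}]\|_F^2=\mathbb E\langle\zeta,\tilde\zeta\rangle\mathfrak x^k$. By Cauchy–Schwarz and (5.5), the left side of (5.6) is therefore at most
$$\sum_{k\ge2}\frac{\mathbb E\langle\zeta,\tilde\zeta\rangle\mathfrak x^k}{t^{k-1}k!}.$$
In the same way, the left sides of (5.7) and (5.8) are at most
$$\sum_{k\ge1}\frac{\mathbb E\chi\tilde\chi\mathfrak x^k}{t^{k-1}k!}\qquad\text{and}\qquad\sum_{k\ge1}\frac{(k+1)\,\mathbb E\chi\tilde\chi\mathfrak x^k}{t^kk!}.$$
Summing the series, with $k+1\le2^k$ in the last one, proves the three bounds. ∎

## 6. Proof of Theorem 2.1

### 6.1. The interpolation path

For $\theta\in[0,1)$ put $w=\theta/(1-\theta\mathsf d)$ and
$$M=\Big(I-\theta R+w\sum_iu_iu_i^\top\Big)^{-1},\qquad S=S_\theta=M\Big(w\sum_ie_iu_i-\theta b+\sqrt{1-\theta^2}\,G\Big).$$
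Then $S_0=G$. As $\theta\uparrow1$, we have $w\to m\tau/\lambda\in(0,\infty]$. By (5.1), $S_\theta$ converges to the image $\hat S$ of $\hat\mu_\lambda$. For $\lambda=0$, this is the usual convergence of penalized least squares to the minimum norm solution.

Let $M^{(i)}$ and $S^{(i)}$ be defined by omitting the $i$th summands, and set
$$v_i=M^{(i)}u_i,\qquad\varepsilon_i=e_i-\langle u_i,S^{(i)}\rangle,\qquad\alpha_i=\frac1{1+\theta(\langle u_i,v_i\rangle-\mathsf d)} .$$
The Sherman–Morrison formula gives
$$M=M^{(i)}-\theta\alpha_iv_iv_i^\top,\qquad S=S^{(i)}+\theta\alpha_i\varepsilon_iv_i,\tag{6.1}$$
together with $wMu_i=\theta\alpha_iv_i$ and $w(e_i-\langle u_i,S\rangle)=\theta\alpha_i\varepsilon_i$. Since $\dot w=w^2/\theta^2$, differentiation in $\theta$ yields
$$\dot M=H-\sum_i\alpha_i^2v_iv_i^\top,\qquad\dot S=\sum_i\alpha_i^2\varepsilon_iv_i-y-\frac{\theta MG}{\sqrt{1-\theta^2}},\tag{6.2}$$
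where $H=MRM$ and $y=M(b-RS)$.

On $\Omega$ we have
$$\|M\|_{\rm op}\le\|M^{(i)}\|_{\rm op}\le C,\qquad0<\alpha_i\le C .$$
The first bound follows from $w\ge\theta$ and (5.4). The second follows from (5.4), because $M^{(i)}$ dominates the projection onto $\{u_k:k\ne i\}^\perp$.

Moreover, $\sum_i\alpha_i^2v_iv_i^\top\preceq w\theta^{-2}M$. Hence on $\Omega$, for all $\beta\in\mathbb R^m$,
$$\Big|\sum_i\beta_i\alpha_iv_i\Big|\le C\varpi(\theta)|\beta|,\qquad\varpi(\theta)=\frac1{\sqrt{\theta(1-\theta)}} .\tag{6.3}$$
The function $\varpi$ is integrable, which is what allows $\lambda=0$.

We drop the index $i=1$ and write $M'=M^{(1)}$, $S'=S^{(1)}$ and $\Delta=S-S'=\theta\alpha\varepsilon v$. Let $\mathbb E_1$ denote expectation over the first observation only. Put
$$y'=M'(b-RS')=m\,\mathbb E_1[\varepsilon v],\qquad H'=M'RM'=m\,\mathbb E_1[vv^\top],$$
and note that $\mathbb E_1\varepsilon^2=\mathcal L(S')$.

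Let $\Omega'\supset\Omega$ be the event that the first condition in (5.4) holds for all pairs $(1,j)$ and the second holds for the sample $u_2,\dots,u_m$. It does not depend on the first observation.

The identity $wMu_i=\theta\alpha_iv_i$ gives $|S|\le C(\sum_i|e_i||u_i|+|b|+|G|)$ on $\Omega$. The same bound holds for $S'$ on $\Omega'$. So these vectors have $L^p$ norms $O(m)$ on those events. Replacing $\mathbf 1_\Omega$ by $\mathbf 1_{\Omega'}$ in the leave-one-out expectations below therefore has negligible cost.

For a smooth $f$ with derivatives of polynomial growth, (6.2), exchangeability and Gaussian integration by parts in $G$ give
$$\frac{d}{d\theta}\mathbb E\mathbf 1_\Omega f(S)=T_1-T_2-\theta\gamma^2T_3,\tag{6.4}$$
where
$$T_1=m\,\mathbb E\mathbf 1_\Omega\alpha^2\varepsilon\langle\nabla f(S),v\rangle,\quad T_2=\mathbb E\mathbf 1_\Omega\langle\nabla f(S),y\rangle,\quad T_3=\mathbb E\mathbf 1_\Omega\langle\nabla^2f(S),H\rangle .$$

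### 6.2. A priori estimates

Write $\|\cdot\|_{p,\Omega}=\|\mathbf 1_\Omega\,\cdot\,\|_p$ and $\delta_m=(\mathfrak q+1)/m=o(D/m)$. All estimates are uniform in $\theta$.

**Lemma 6.1.** *For every $p\ge2$ and all large $m$,*
$$\|\alpha-1\|_{2,\Omega}\le C\delta_m,\qquad\|S\|_{p,\Omega}+\|S'\|_{p,\Omega}\le C_p\sqrt m,$$
$$\|\varepsilon\|_{p,\Omega}+\|\Delta\|_{p,\Omega}+\|y-y'\|_{p,\Omega}\le C_p .$$

*Proof.* On $\Omega$, the matrices $M-M'$ and $H-H'$ have bounded norm and rank at most two. Let $z(\theta)=\|m^{-1}\operatorname{tr}RM-\mathsf d\|_{2,\Omega}$, so that $z(0)=0$. By (5.3),
$$\|\alpha-1\|_{2,\Omega}\le C(\delta_m+z),\qquad\|v^\top Rv-m^{-1}\operatorname{tr}RH\|_{2,\Omega}\le C\delta_m .$$
By (6.2), the derivative of $m^{-1}\operatorname{tr}RM$ is the average over $i$ of $m^{-1}\operatorname{tr}RH-\alpha_i^2v_i^\top Rv_i$. Hence $z(\theta)\le C\int_0^\theta(\delta_m+z)$, and Grönwall's inequality proves the first claim.

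Conditioning and (5.2) give
$$\|\varepsilon\|_{p,\Omega}+\|\Delta\|_{p,\Omega}\le C_p\big(1+\|S'\|_{p,\Omega}/\sqrt m\big).$$
Thus $\|S'\|_{p,\Omega}\le2\|S\|_{p,\Omega}+C_p$ for large $m$. Now (6.2) and (6.3) give
$$\|\dot S\|_{p,\Omega}\le C_p\varpi(\theta)\big(\sqrt m+\|S\|_{p,\Omega}\big).$$
Grönwall's inequality bounds $S$, and hence also $S'$, $\varepsilon$ and $\Delta$. Finally,
$$y-y'=-\theta\alpha\langle v,b-RS'\rangle v-MR\Delta,$$
and $\langle v,b-RS'\rangle$ has bounded moments on $\Omega$ by (5.2). ∎

**Lemma 6.2.** *There are numbers $\ell_\theta=\gamma^2+o(1)$ with $\mathbb E\mathbf 1_{\Omega'}(\mathcal L(S')-\ell_\theta)^2\le C/m$.*

*Proof.* Let $F=\mathbf 1_\Omega\mathcal L(S)$, $F'=\mathbf 1_{\Omega'}\mathcal L(S')$ and $\ell_\theta=\mathbb EF$. Since
$$m\{\mathcal L(S)-\mathcal L(S')\}=\Delta^\top R\Delta-2\langle b-RS',\Delta\rangle,$$
we have $\|F-F'\|_2\le C/m$. Also $\|\nabla_gF\|_2\le C/\sqrt m$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F\le C/m$. This proves the stated bound, and it remains to identify $\ell_\theta$.

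Apply (6.4) with $f=\mathcal L$. We have $\nabla\mathcal L(S)=\nabla\mathcal L(S')+2R\Delta/m$, and $m\langle\nabla\mathcal L(S'),v\rangle$ has bounded moments on $\Omega'$. Lemma 6.1 and (5.3) then give
$$\begin{aligned}
T_1&=\mathbb E\mathbf 1_{\Omega'}\big[\langle\nabla\mathcal L(S'),y'\rangle+2\theta\mathcal L(S')\,m^{-1}\operatorname{tr}RH'\big]+o(1),\\
T_2&=\mathbb E\mathbf 1_{\Omega'}\langle\nabla\mathcal L(S'),y'\rangle+o(1),\\
T_3&=2\,\mathbb E\mathbf 1_{\Omega'}m^{-1}\operatorname{tr}RH'+o(1).
\end{aligned}$$
Therefore $|\dot\ell_\theta|\le C|\ell_\theta-\gamma^2|+o(1)$. Since $\ell_0=\gamma^2\mathbb P(\Omega)$, Grönwall's inequality finishes the proof. ∎

### 6.3. Truncation

From now on, constants and $o(\cdot)$ terms may depend on $\kappa$, but not on $h_0$ or $\theta$. Let $\Omega''=\Omega'\cap\{\mathcal L(S')\le2\gamma^2\}$. Tildes refer to an independent copy of the first observation, with everything else held fixed, and $\mathbb E_1$ integrates over both copies. By (5.2), on $\Omega''$,
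$$\mathbb E_1|\varepsilon|^p\le C_p,\qquad\mathbb E_1|\langle v,\tilde v\rangle|^p\le C_p\big(\sqrt{\mathsf{df}_2}/m\big)^p,\qquad|y'|\le C\sqrt m .\tag{6.5}$$

Define a level $L$ and an event $\mathcal T$ as follows.

- In case (i), $L=(\log m)^{\vartheta/4}$ and $\mathcal T=\{|\varepsilon||u|\le L\}$.
- In case (ii), $L=D^{1/10}$ and $\mathcal T=\{|\varepsilon|\le L,\ |R^{1/2}M'^2u|\le L\sqrt{\mathsf{df}_2/m}\}$.

Put $\chi=\mathbf 1_{\Omega\cap\Omega''\cap\mathcal T}$. Given $G$ and the other observations, $\chi\varepsilon v$ is bounded in both cases. So Lemma 5.3 applies under $\mathbb E_1$.

**Lemma 6.3.** *We have $\mathbb E\mathbf 1_{\Omega'}(1-\chi)(1+\varepsilon^2+\mathcal L(S'))=o(D/m)$. Moreover, $\mathbb E_1\Psi^2=o(1)$ uniformly on $\Omega''$.*

*Proof.* The event $\Omega'\setminus\Omega$ contributes a negligible amount to the first expectation. By Lemma 6.2, the event $\Omega'\setminus\Omega''$ contributes $O(1/m)$.

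In case (i), Markov's inequality shows that $\Omega''\setminus\mathcal T$ contributes at most $C_p\mathsf dL^{-p}$. This is $o(D/m)$ for large $p$. When $\chi\tilde\chi=1$, we have $|\mathfrak x|/t\le CL^2/t=o(\log m)$. By (6.5),
$$\mathbb E_1\Psi^2\le m^{o(1)}\,\mathbb E_1\chi\tilde\chi\mathfrak x^2\le m^{-1+o(1)}.$$

In case (ii), $\Omega'\setminus\mathcal T$ has negligible probability by Markov's inequality. Put $\chi_0=\mathbf 1_{\Omega\cap\mathcal T}$. When $\chi_0\tilde\chi_0=1$, we have $|\mathfrak x|\le CL^2|\langle M'^2u,\tilde u\rangle|$. Since $X$ is sub-exponential, it follows that on $\Omega'$,
$$\mathbb E_1\chi_0\tilde\chi_0|\mathfrak x|^k\le k!\,\nu^k\quad(k\ge1),\qquad\nu=CL^3\sqrt{\mathsf{df}_2}/m .\tag{6.6}$$
Here $\nu/t\le CD^{-1/5}$. Hence $\mathbb E_1\Psi^2\le\sum_{k\ge1}(4\nu/t)^k=o(1)$. ∎

### 6.4. Proof of part (1)

Apply (6.4) with $f=h$, and put
$$A_1=\mathbb E\mathbf 1_{\Omega''}\langle\nabla h(S'),y'\rangle,\qquad A_2=\mathbb E\mathbf 1_{\Omega''}\langle\nabla^2h(S'),H'\rangle .$$
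We use repeatedly that $\|\nabla^2h\|_F\le\kappa^{-1/2}$, and that $\|H'\|_F\le C\sqrt D$ on $\Omega'$.

**Step 1: the term $T_1$.** Write $T_1=\mathbb E\mathbf 1_\Omega\langle\nabla h(S),\sum_i\alpha_i^2\varepsilon_iv_i\rangle$, and let $\chi_i$ be the analogue of $\chi$ for the $i$th observation. By (6.3) and Lemma 6.3, inserting $\chi_i$ into the sum changes $T_1$ by at most
$$C\varpi(\theta)\big(m\,\mathbb E\mathbf 1_\Omega(1-\chi)\varepsilon^2\big)^{1/2}=\varpi(\theta)\,o(\sqrt D).$$

What remains is $m\,\mathbb E\langle\zeta,\nabla h(S'+\Delta)\rangle$, where $\zeta=\chi\alpha^2\varepsilon v$. Expand $\nabla h$ to first order at $S'$. By (5.6), (6.5) and Lemma 6.3, the conditional error is at most
$$Cm\big(\mathbb E_1[\varepsilon^2\tilde\varepsilon^2\langle v,\tilde v\rangle^2\Psi]\big)^{1/2}=o(\sqrt D).$$

The term of order zero is $m\,\mathbb E\chi\alpha^2\varepsilon\langle v,\nabla h(S')\rangle$. By (5.2), it differs from $A_1$ by at most
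$$C\sqrt m\,\|\mathbf 1_{\Omega''}(\chi\alpha^2-1)\|_2\le C\sqrt m\,\big(\delta_m+o(\sqrt{D/m})\big)=o(\sqrt D).$$

The term of order one is $\theta\,\mathbb E\chi\alpha^3\varepsilon^2W$, where $W=m\,v^\top\nabla^2h(S')v$. On $\Omega''$, the conditional mean of $W$ is $\langle\nabla^2h(S'),H'\rangle=O(\sqrt D)$. By (5.3), its conditional standard deviation is $O(\sqrt{\mathfrak q})=o(\sqrt D)$. The variable $\mathbf 1_{\Omega''}(\chi\alpha^3-1)$ is bounded and tends to zero in $L^2$. So this term equals
$$\theta\,\mathbb E\mathbf 1_{\Omega''}\mathcal L(S')\langle\nabla^2h(S'),H'\rangle+o(\sqrt D).$$
By Lemma 6.2, we conclude that
$$T_1=A_1+\theta\gamma^2A_2+\varpi(\theta)\,o(\sqrt D).$$

**Step 2: the term $T_2$.** Replacing $y$ by $y'$ costs $O(1)$. Since $|y'|\le C\sqrt{m\mathcal L(S')}$, Lemma 6.3 shows that $\mathbf 1_\Omega$, $\chi$ and $\mathbf 1_{\Omega''}$ are then interchangeable at a cost $\sqrt m\,o(D/m)=o(\sqrt D)$.

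On $\Omega''$ we have $|\mathbb E_1\chi\Delta|\le C/\sqrt m$ and $\mathbb E_1[|\mathfrak x|\Psi]=o(\sqrt D/m)$. By (5.7), replacing $\nabla h(S)$ by $\nabla h(S')$ therefore costs $O(1+D^{1/4})$. Thus $T_2=A_1+o(\sqrt D)$.

**Step 3: the term $T_3$.** Replacing $H$ by $H'$ costs $O(1)$, and the three indicators are again interchangeable at a cost $o(\sqrt D)$. By (5.8), replacing $\nabla^2h(S)$ by $\nabla^2h(S')$ costs $o(\sqrt D)$. Thus $T_3=A_2+o(\sqrt D)$.

**Step 4: conclusion.** The terms $A_1$ and $A_2$ cancel in (6.4). Integrate over $\theta$, using dominated convergence at $\theta=1$, and apply Lemma 5.2. This gives
$$\sup_{h_0}\big|\mathbb E[h_0(\hat S)\mid\Omega]-\mathbb Eh_0(G)\big|\le2\sqrt{2\kappa D}+o(\sqrt D).\tag{6.7}$$
Since $\kappa$ is arbitrary, the left side is $o(\sqrt D)$. By Kantorovich–Rubinstein duality and $\mathbb P(\Omega)\to1$, there is a coupling with $|R^{1/2}(\hat S-G)|=o_{\mathbf P}(\sqrt D)$.

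Finally, $\operatorname{Var}h_0(G)\le\gamma^2=o(D)$ by the Gaussian Poincaré inequality. This gives the assertion about test functions. ∎

### 6.5. Proof of part (2)

Write $h(S'+\Delta)-h(S')=\langle\nabla h(S'),\Delta\rangle+\varphi$. By (5.5),
$$\varphi=\sum_{k\ge2}\langle J_k,\Delta^{\otimes k}\rangle,\qquad\|J_k\|_F\le(\kappa t^{k-2}k!)^{-1/2}.$$

Let $p$ be even, and expand $\mathbb E_1\chi_0\varphi^p$ as a sum over $k_1,\dots,k_p\ge2$. With $k=\sum_jk_j$, (6.6) gives
$$\|\mathbb E_1\chi_0\Delta^{\otimes k}\|_F^2\le k!\,\nu^k\le(p\nu)^k\prod_jk_j! .$$
Hence, for large $m$,
$$\mathbb E_1\chi_0\varphi^p\le\Big(\frac t{\sqrt\kappa}\sum_{j\ge2}(p\nu/t)^{j/2}\Big)^p\le(C_p\nu)^p .$$

The linear term has $L^p$ norm $O(m^{-1/2})$ on $\Omega$, and the event $\Omega\setminus\mathcal T$ contributes a negligible amount. So $F=\mathbf 1_\Omega h(S)$ satisfies
$$\|F-\mathbf 1_{\Omega'}h(S')\|_p\le C_p(m^{-1/2}+\nu).$$
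Also, $F$ is $C$-Lipschitz in $g$. Burkholder's inequality over the observations and Gaussian concentration in $g$ yield
$$\|F-\mathbb EF\|_p\le C_p(1+\sqrt m\,\nu)\le C_pD^{3/10}.$$

Let $\theta\uparrow1$ and apply Markov's inequality. As $D\ge m^\vartheta$ and $p$ is arbitrary, a deviation of size $\delta\sqrt D/2$ has negligible probability. Lemma 5.2 and (6.7), with $\kappa$ small in terms of $\delta$, complete the proof. ∎

## 7. Proofs of the remaining theorems

Let $Q_\lambda=(\mathbf X\mathbf X^\top+\lambda I)^{-1}$.

### 7.1. Proof of Theorem 2.2

For $\lambda\in\Xi$ take $D=\max\{\mathsf{df}_2,m^\vartheta\}$. Examples 1 and 2 verify the hypotheses of Theorem 2.1(ii), and $r^2\le C\mathcal R_\lambda$. Part (2) of that theorem holds along every sequence of penalties in $\Xi$, hence uniformly over $\Xi$. A union bound proves the claim on any net in $\Xi$ of polynomial size.

To pass from the net to $\Xi$, fix a net point $\lambda$. On the corresponding event $\Omega$, the Schur complement formula and $\lambda=m\tau(1-\mathsf d)$ give
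$$1/(Q_\lambda)_{ii}\ge\lambda+\operatorname{dist}^2\big(X_i,\operatorname{span}\{X_k:k\ne i\}\big)\ge c_0m\tau .$$
So $\|Q_\lambda\|_{\rm op}\le\operatorname{tr}Q_\lambda\le Cm^K$. Outside a negligible event, $\|\mathbf X\|_F$ and $|\mathbf Y|$ are also polynomially bounded. The identity
$$\hat\mu_{\lambda'}-\hat\mu_\lambda=(\lambda-\lambda')\mathbf X^\top Q_\lambda Q_{\lambda'}\mathbf Y$$
then gives a polynomial Lipschitz bound in a polynomially small neighborhood of each net point.

On the sequence side, $d\lambda/d\tau=m-\mathsf{df}_2\ge m/K$ and $\partial_\tau R=-R(I-R)/\tau$. Hence $\mathbb E\mathsf g(\hat\mu_\lambda^{\mathsf{seq}})$ and $\mathcal R_\lambda$ have polynomial Lipschitz constants on the convex hull of $\Xi$. A net of mesh $m^{-C}$, with $C$ large, finishes the proof. ∎

### 7.2. Proof of Theorem 3.1

Here $1\le\tau\le C$ and $1-\mathsf d=1/\tau$, so Assumption B holds for large enough $K$. Theorem 2.1(i) with $D=m$ shows that (a) implies (b). Both estimators have bounded second moments, because $\lambda|\hat\mu_\lambda|^2\le|\mathbf Y|^2$. So (b) implies (c).

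Assume (c), and use the notation of Section 6.1 at $\theta=1$. Let $P=\lambda(\mathbf X^\top\mathbf X+\lambda I)^{-1}$. Then $\mathbb E\hat\mu_\lambda=(I-\mathbb EP)\mu_0$, so (c) gives $\|\mathbb EP-(I-R)\|_{\rm op}\to0$. Direct calculation shows that
$$M=\tau^{-1}(\Sigma+\tau I)^{1/2}P(\Sigma+\tau I)^{1/2},\qquad\alpha_i=m\tau(Q_\lambda)_{ii},\qquad\lambda\operatorname{tr}Q_\lambda=m-\operatorname{tr}(I-P).$$

It follows that $\mathbb EM'-I$ has trace norm $o(m)$, and that $\mathbb E\alpha\to1$ and $\mathbb E\alpha^{-1}\to1$. By Cauchy–Schwarz,
$$\big(\mathbb E|u^\top M'u-\mathsf d|\big)^2=\big(\mathbb E|\alpha^{-1}-1|\big)^2\le\mathbb E\alpha^{-1}\cdot\mathbb E(\alpha^{-1}-2+\alpha)\to0 .$$
Average over $M'$ with $u$ fixed. Jensen's inequality then gives $\mathbb E\big||u|^2-\mathsf d\big|\to0$. Since the moments of $|u|$ are bounded, $\operatorname{Var}(Z^\top RZ)=o(n^2)$.

Apply this with $\Sigma=I$ and with $\Sigma=I+\Pi$, where $\Pi$ is an arbitrary sequence of orthogonal projections. In the latter case $R=r_1I+r_2\Pi$ with $r_2\asymp1$. Therefore $\sup_\Pi\operatorname{Var}(Z^\top\Pi Z)=o(n^2)$. Every symmetric contraction is a convex combination of matrices $2\Pi-I$, so (a) follows. ∎

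### 7.3. Proof of Theorem 3.2

Let $k=\lceil(\log m)^{\vartheta/2}\rceil$. We use the standard construction of $k$-wise independent signs [Jof74]. Take a field of characteristic two whose size lies in $[n,2n)$. Evaluate a uniformly random polynomial of degree less than $k$ at $n$ distinct points, and keep one bit of each value. This gives $Z\in\{\pm1\}^n$ with at most $(2n)^k$ possible values.

Put $X=Z$, and let $Y$ be an independent random sign. Since $k\to\infty$, every fixed moment of $Z$ eventually agrees with that of independent signs. The assumptions therefore hold as in Example 1.

The estimator $\hat\mu_0$ takes at most $N_0=(2(2n)^k)^m$ values, and $\log N_0=o(n)$. On the other hand, $\hat\mu_0^{\mathsf{seq}}=\sqrt{V_0/n}\,g$. Let $a_j$ be unit vectors along the possible nonzero values of $\hat\mu_0$. Under any coupling,
$$|\hat\mu_0-\hat\mu_0^{\mathsf{seq}}|^2\ge\frac{V_0}n\Big(|g|^2-\max_j\langle g,a_j\rangle^2\Big).$$
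The maximum is $O_{\mathbf P}(\log N_0)=o_{\mathbf P}(n)$, which proves the claim. ∎
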